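\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator\inv{inv}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Mallows' $\phi$ Model: A Short Proof of the Convergence Rate of the MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits Tang's two-sided bound on the probability that maximum likelihood misses the central ranking of Mallows' $\phi$ model.
We give a short proof in which one elementary inequality serves for both sides, and no large deviation theorem is needed.
The same proof finds the exact asymptotics of the error probability.
It shows that the published lower bound has too large a constant for some parameters, and establishes that bound for all the others.
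\end{abstract}

\section{Introduction}
A basic task with ranked data is to recover one underlying order from many noisy rankings, such as the ballots in an election.
A standard noise model is due to \citet{Mallows57}.
Let $n \ge 2$, and let $\mathfrak{S}_n$ be the set of rankings of the items $1, \ldots, n$, with $\sigma(a)$ the rank of item $a$.
{\em Mallows' $\phi$ model} with dispersion $\theta > 0$ and central ranking $\pi_0$ is
\begin{equation}
\label{eq:model}
\PP_{\theta, \pi_0}(\sigma) = \frac{1}{\Psi(\theta)} e^{-\theta \inv(\sigma \circ \pi_0^{-1})}, \qquad \sigma \in \mathfrak{S}_n.
\end{equation}
Here $\inv$ counts inversions, so $\inv(\sigma \circ \pi_0^{-1})$ is the number of pairs of items on which $\sigma$ and $\pi_0$ disagree.
The normalizing constant $\Psi(\theta)$ does not depend on $\pi_0$.

How often is the maximum likelihood estimate (MLE) $\widehat{\pi}_0$ from $N$ independent samples wrong? Put
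\begin{equation*}
\rho := \left(\cosh \frac{\theta}{2}\right)^{-1}, \qquad
L_N := \frac{1}{1 - e^{-\theta}} \sqrt{\frac{2}{\pi N}} \, \rho^N, \qquad
H_n := \sum_{i = 1}^n \frac{1}{i}.
\end{equation*}
\citet[Theorem 3.2]{Tang19} states that for all large $N$,
\begin{equation}
\label{eq:tang}
L_N \le \PP_{\theta, \pi_0}(\widehat{\pi}_0 \ne \pi_0) \le (n - H_n)\, n! \, \rho^N.
\end{equation}
For the upper bound, Tang studies the law of the change in $\inv$ under an arbitrary transposition, applies Cram\'er's theorem, factors each competing ranking into transpositions, and counts cycles.
For the lower bound, he applies the binomial tail asymptotics of \citet{AG89} to one pair of items.
This last step overlooks the parity of $N$ and passes from an equivalence to an inequality, and we shall see that the lower bound is not always true as printed.

The simplest route to the upper bound that we know in the literature goes through pairwise majorities.
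\citet{CPS13} used the fact that the MLE is correct once a majority orders each pair correctly.
In the same way, \citet[Proposition 14]{KCS17} obtained the rate $(1 - 4h^2)^{N/2}$ for stochastically transitive laws whose pairwise probabilities are at distance at least $h$ from $1/2$.
Mallows' closed formula for these probabilities \citep{Mallows57, XZ20} allows $h = \frac12 \tanh \frac{\theta}{2}$, which gives $\rho^N$.
This route does not give the lower bound.
The closest work in that direction is by \citet{CDNPR25}.
Using inclusion--exclusion and saddle point analysis, they found, among other results, the asymptotic probability that the top item of a three-item Mallows model is not a Condorcet winner.
Their formula already has the parity factor that appears below.

We take the reduction to pairwise majorities from these works, and we also use a standard switching argument and the exponential Markov inequality \citep{Chernoff52}.
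What we add is to apply that inequality to {\em two} pairs at a time.
The AM--GM inequality then gives the upper bound, and its equality case shows that only $n-1$ almost disjoint binomial events matter.
Our contributions are:
\begin{itemize}
\item
A single short argument for both sides of \eqref{eq:tang}. It uses neither Mallows' formula, nor a large deviation theorem, nor saddle points. Its only asymptotic input is Stirling's formula.
\item
The exact asymptotics of the error probability, and hence a proof of the lower bound in \eqref{eq:tang} for precisely those $(n, \theta)$ for which it is true.
\end{itemize}

\section{Mallows' $\phi$ Model: Pairwise Comparisons}
\label{s2}
This section proves the two known facts about the model that we need.
Relabel the items so that $\pi_0 = id$, write $\PP$ for $\PP_{\theta, id}$, and let $\pi_1, \ldots, \pi_N$ be the samples.
A {\em pair} is $u = (a,b)$ with $1 \le a < b \le n$, and it is {\em adjacent} if $b = a+1$.
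Let $X_u(\sigma) := 1$ if $\sigma(a) < \sigma(b)$, and $X_u(\sigma) := -1$ otherwise. Put
\begin{equation*}
p_u := \PP(X_u = -1), \qquad S_u := \sum_{i = 1}^N X_u(\pi_i), \qquad A_u := \{S_u \le 0\}.
\end{equation*}

\subsection{Pairwise Majorities}
For every $\theta > 0$, the likelihood is maximized by the rankings $\sigma$ that minimize $K(\sigma) := \sum_i \inv(\pi_i \circ \sigma^{-1})$.
Let $E_N$ be the event that $\pi_0$ is not the unique minimizer.
Counting disagreements pair by pair gives
\begin{equation}
\label{eq:K}
K(\sigma) - K(id) = \sum_{u:\, X_u(\sigma) = -1} S_u.
\end{equation}
The sum is nonempty if $\sigma \ne id$, and it equals $S_u$ if $\sigma$ transposes an adjacent pair $u$. Hence
\begin{equation}
\label{eq:sandwich}
\bigcup_{u \text{ adjacent}} A_u \ \subseteq \ E_N \ \subseteq \ \bigcup_{u} A_u.
\end{equation}

\subsection{Adjacent Swaps}
If $\sigma(b) < \sigma(b+1)$, exchanging these two entries adds one inversion, and so multiplies the probability of $\sigma$ by $e^{-\theta}$.
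Thus $p_{(b,b+1)} = e^{-\theta}(1 - p_{(b,b+1)})$, and for $a < b < n$,
\begin{equation*}
p_{(a,b)} - p_{(a,b+1)} = \PP\big(\sigma(b) < \sigma(a) < \sigma(b+1)\big) - \PP\big(\sigma(b+1) < \sigma(a) < \sigma(b)\big) > 0,
\end{equation*}
because the second probability is $e^{-\theta}$ times the first. Therefore
\begin{equation}
\label{eq:p}
p_u \le p := \frac{1}{1 + e^{\theta}}, \quad \text{with equality if and only if $u$ is adjacent.}
\end{equation}

\section{Convergence Rate of the MLE}
In this section we state our results and then prove them.

\subsection{Main Theorem}
The proof in \citet{Tang19} counts a tie with $\pi_0$ as an error, so its event $\{\widehat{\pi}_0 \ne \pi_0\}$ is our $E_N$.
Under any rule for breaking ties we have $\{\widehat{\pi}_0 \ne \pi_0\} \subseteq E_N$.
Let $\delta_N := 0$ for even $N$, and $\delta_N := 1$ for odd $N$.

\begin{theorem}[Convergence rate of $\widehat{\pi}_0$]
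\label{thm:main}
Fix $n \ge 2$ and $\theta > 0$ in \eqref{eq:model}. For every $N \ge 1$,
\begin{equation}
\label{eq:upper}
\PP(E_N) \le \binom{n}{2} \rho^N \le (n - H_n)\, n! \, \rho^N,
\end{equation}
and as $N \to \infty$,
\begin{equation}
\label{eq:exact}
\PP(E_N) \sim (n-1)\, e^{-\theta \delta_N/2} L_N.
\end{equation}
\end{theorem}

So $L_N$ always has the right order of magnitude.
The next result says when its constant is also admissible, and shows that the answer is not an artifact of counting ties as errors.

\begin{corollary}[Range of the lower bound]
\label{cor:range}
The inequality $\PP(E_N) \ge L_N$ holds for all large even $N$ if and only if $n \ge 3$, and for all large odd $N$ if and only if $\theta < 2 \log (n-1)$.
In particular, the lower bound in \eqref{eq:tang} holds for all large $N$ if and only if $\theta < 2\log(n-1)$.
This last statement remains true if ties are broken uniformly at random.
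Under any rule for breaking ties, $\liminf_N \PP(\widehat{\pi}_0 \ne \pi_0)/L_N \ge (n-1) e^{-\theta}$.
\end{corollary}

The other two theorems of \citet[Theorems 3.1 and 3.3]{Tang19} assert that $\EE \widehat{\theta} > \theta$, for \eqref{eq:model} and for its top-$t$ analogue with $\Psi(\theta) = (1 - e^{-\theta})^{-t}$.
With $\widehat{\theta}$ taken in the closure $[0, \infty]$ of the parameter set, both follow from a familiar boundary effect in discrete exponential families.
With positive probability, every sample is at distance zero from $\pi_0$.
The likelihood, maximized over the central ranking, is then $\Psi(\theta)^{-N}$, which increases strictly with $\theta$.
So $\widehat{\theta} = \infty$ on this event, and $\EE \widehat{\theta} = \infty$.

\subsection{Proof of Theorem \ref{thm:main}}
Both claims come from the following estimate.

\begin{proposition}
\label{prop:two}
For any pairs $u$ and $v$, possibly equal, let $\rho_{uv} := \EE\, e^{-\theta (X_u + X_v)/4}$. Then
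\begin{equation*}
\PP(A_u \cap A_v) \le \rho_{uv}^N \qquad \text{and} \qquad \rho_{uv} \le \rho,
\end{equation*}
and the second inequality is strict unless $u = v$ is adjacent.
\end{proposition}

\noindent
{\bf Upper bound:}
Taking $u = v$ gives $\PP(A_u) \le \rho^N$, so $\PP(E_N) \le \binom{n}{2} \rho^N$ by \eqref{eq:sandwich}.
Since $n - H_n \ge 1/2$ and $n! \ge n(n-1)$, this proves \eqref{eq:upper}.

\medskip
\noindent
{\bf Lower bound and asymptotics:}
By \eqref{eq:sandwich} and Bonferroni's inequality,
\begin{equation*}
\sum_{u \text{ adjacent}} \PP(A_u) - \sum_{u \ne v} \PP(A_u \cap A_v) \le \PP(E_N) \le \sum_u \PP(A_u).
\end{equation*}
By \eqref{eq:p}, each of the $n-1$ adjacent pairs contributes the same binomial tail
$B_N := \sum_{k \ge N/2} \binom{N}{k} p^k (1-p)^{N-k}$.
By Proposition \ref{prop:two}, all the other terms are at most $\gamma^N$ for some $\gamma < \rho$. Thus
\begin{equation}
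\label{eq:reduce}
\PP(E_N) = (n-1) B_N + O(\gamma^N).
\end{equation}
We have $p^k (1-p)^{N-k} = (\rho/2)^N e^{-\theta(k - N/2)}$, so writing $k = \lceil N/2 \rceil + j$ gives
\begin{equation}
\label{eq:B}
B_N = \rho^N e^{-\theta \delta_N/2} \sum_{j \ge 0} c_{N,j}\, e^{-\theta j}, \qquad c_{N,j} := 2^{-N} \binom{N}{\lceil N/2 \rceil + j}.
\end{equation}
Here $c_{N,j} \le c_{N,0}$, and $c_{N,j} \sim \sqrt{2/(\pi N)}$ for fixed $j$ by Stirling's formula.
Dominated convergence yields $B_N \sim e^{-\theta \delta_N/2} L_N$, and \eqref{eq:exact} follows from \eqref{eq:reduce}. \qed

\begin{proof}[Proof of Proposition \ref{prop:two}]
On $A_u \cap A_v$ we have $e^{-\theta(S_u + S_v)/4} \ge 1$, and this variable has mean $\rho_{uv}^N$ because the samples are independent.
Markov's inequality gives the first claim.
Next, by \eqref{eq:p},
\begin{equation*}
\rho_{uu} = (1 - p_u) e^{-\theta/2} + p_u e^{\theta/2} \le (1 - p) e^{-\theta/2} + p\, e^{\theta/2} = \rho,
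\end{equation*}
strictly unless $u$ is adjacent.
Finally, if $u \ne v$, the AM--GM inequality gives
\begin{equation*}
\rho_{uv} < \tfrac12 (\rho_{uu} + \rho_{vv}) \le \rho.
\end{equation*}
It is strict because $X_u \ne X_v$ with positive probability: moving an item of $u$ that is not in $v$ from first place to last changes $X_u$ but not $X_v$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:range}}
{\bf Ties counted as errors:}
By \eqref{eq:exact}, the ratio $\PP(E_N)/L_N$ tends to $n-1$ along even $N$, and to $(n-1)e^{-\theta/2}$ along odd $N$.
It remains to show that the inequality fails when the limit is exactly $1$.
With $m = \lceil N/2 \rceil$, Wallis' inequality reads $c_{N,0} = 4^{-m} \binom{2m}{m} < (\pi m)^{-1/2}$. So by \eqref{eq:B},
\begin{equation*}
B_N < e^{-\theta \delta_N/2} \sqrt{\frac{N}{N + \delta_N}} \, L_N.
\end{equation*}
If $n = 2$, then $\PP(E_N) = B_N < L_N$ for every $N$.
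If $(n-1) e^{-\theta/2} = 1$ and $N$ is odd, then \eqref{eq:reduce} gives
$\PP(E_N)/L_N \le \sqrt{N/(N+1)} + O\big(\sqrt{N} (\gamma/\rho)^N\big)$, which is less than $1$ for large $N$.

\medskip
\noindent
{\bf Ties broken:}
Breaking ties cannot raise the error probability, so the failures just found persist.
For the positive claims, let $E'_N$ be the event that $S_u < 0$ for some adjacent $u$.
By \eqref{eq:K}, $id$ does not minimize $K$ on $E'_N$, so every rule errs there.
The proof of \eqref{eq:exact} applies to $E'_N$, except that for even $N$ the term $j = 0$ is removed from \eqref{eq:B}.
Hence $\PP(E'_N)/L_N$ tends to $(n-1) e^{-\theta}$ along even $N$, and to $(n-1) e^{-\theta/2}$ along odd $N$.
This proves the claim about arbitrary rules.
The uniform rule also errs with probability at least $1/2$ on each sample in $E_N$, so its error probability is at least $\frac12 (\PP(E_N) + \PP(E'_N))$.
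Since $\frac12(1 + e^{-\theta}) \ge e^{-\theta/2}$, this exceeds $L_N$ for all large $N$ when $(n-1) e^{-\theta/2} > 1$. \qed

\section{Conclusion}
We have derived the convergence rate of $\widehat{\pi}_0$ from an adjacent swap and one moment inequality for two pairs of items.
The argument proves Tang's upper bound for every sample size, and his lower bound whenever it is true.
It also explains the sharp constant: to first order, the MLE fails because one of the $n-1$ adjacent pairs lacks a correct majority.

\end{document}
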